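# A Short Proof of Stability and Geometric Convergence for Hegselmann–Krause Dynamics with Symmetric Confidence Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** State-dependent networks are often analyzed by showing that their links eventually stop switching. Etesami proved that the Hegselmann–Krause (HK) model on an undirected graph with symmetric edge-dependent confidence bounds has a Lyapunov function, and followed this route to obtain geometric convergence when the bounds are equal. In this paper we derive that theorem from two short inequalities and the fact that a convergent sequence with finitely many values is eventually constant. The rate is obtained without analyzing switches and without any convergence theorem for stochastic matrices. The proof covers all positive symmetric bounds and Euclidean opinions of any dimension, a generality in which Chazelle and Wang had proved convergence by other means. In the same setting it gives geometric convergence from every initial profile when some agents never move. Finally, we shorten the proof of Etesami's theorem on asynchronous nearest neighbor dynamics.

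## I. Introduction

In many multi-agent systems the states determine the communication network, which in turn determines the next states. A standard example is the HK model [2], where each agent repeatedly averages the opinions close to its own. Since the averaging matrix changes along the trajectory, results for a fixed network do not apply directly.

### A. Motivation

The *restricted edge-heterogeneous* HK model permits communication only along the edges of a given undirected graph, and gives each edge its own positive confidence bound. The principal theorem of Etesami [1, Theorem 2] makes two assertions about it:

- The model is Lyapunov stable.
- If all bounds are equal, the opinions converge to an equilibrium geometrically fast.

The first assertion comes from an energy inequality, which makes the squared step lengths summable. That alone does not imply convergence, and most of the work in [1] goes into closing this gap. We show that the same energy closes it in a few lines.

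### B. Literature Review and Organization

The earlier proofs known to us obtain the rate by showing that the network becomes constant and then invoking the convergence of powers of a stochastic matrix. In [1], late switches are excluded through an auxiliary balanced graph, a covering by intervals, and a maximal alternating walk. That argument uses scalar opinions and a common bound.

The shortest proof of the convergence assertion that we know is due to Chazelle and Wang [3, Theorem 1.3 and Section 4.2]. It predates [1] and already allows unequal symmetric bounds in any dimension. It has four stages:

1. the convergence theorem for products of type-symmetric stochastic matrices (see [4]);
2. a singular value estimate on each connected component;
3. the deduction that the network becomes constant;
4. geometric convergence of the powers of the final matrix.

The theorem of [4] also underlies the analysis of limiting networks in [5]. One can replace the first stage by the energy inequality, but the other three remain. Our proof adds one eigenvalue inequality to the energy inequality, with no decomposition into components. A short fact about real sequences then replaces the last two stages. The only linear algebra it needs is the diagonalization of a symmetric matrix.

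The ingredients have precedents. The energy and its decrease go back to Roozbehani, Megretski and Frazzoli [6], and its edge-dependent form is from [1]. Martinsson [7] bounded the decrease below by a multiple of the energy of the active edges, which is what our second inequality does. That bound was used on restricted graphs to count nontrivial steps [8] and broken links [9]. In optimization, it is familiar to combine descent, an error bound and separated critical values [10], in particular for minima of finitely many quadratics [11]. Related inequalities were applied to blurring mean shift with smooth kernels in [12], and [3, Section 3.2] uses the finiteness of a set of candidate limits. Our contribution is the short route through these ideas. None of the cited results is assumed in our proofs.

Section II gives the fact about sequences. Section III proves the main theorem and extends it to stubborn agents. Section IV, which is independent of the rest, treats nearest neighbor dynamics. Section V concludes.

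### Notations

We write $[n]=\{1,\dots,n\}$, with $n\ge2$. A profile $\boldsymbol y\in\mathbb R^{n\times d}$ has rows $y_1,\dots,y_n\in\mathbb R^d$. We set $\langle\boldsymbol y,\boldsymbol z\rangle=\sum_i y_i\cdot z_i$. All norms are Euclidean.

## II. A Descent Framework with Finitely Many Levels

Suppose that each step of a process removes a fixed fraction of the energy above some level, and that only finitely many levels are available. The next proposition shows that the changes of level do not prevent geometric convergence.

**Proposition 1.** *Let $\boldsymbol x(t)$, $t\ge0$, be profiles. Let $V_t\ge0$, let $c_t$ range over a finite set of reals, and let $K>1$. Suppose that for every $t$,*

$$V_t-V_{t+1}\ \ge\ 2\|\boldsymbol x(t+1)-\boldsymbol x(t)\|^2, \tag{1}$$

$$0\ \le\ V_t-c_t\ \le\ K\,(V_t-V_{t+1}). \tag{2}$$

*Then $\|\boldsymbol x(t)-\boldsymbol x^*\|\le C\rho^t$ for some profile $\boldsymbol x^*$ and constant $C$, where $\rho=\sqrt{1-1/K}$.*

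*Proof.* By (1), $V_t$ decreases to a limit $v\ge0$, so (2) gives $c_t\to v$. As $c_t$ takes finitely many values, $c_t=v$ from some time $T$ on. For $t\ge T$, inequality (2) now says $V_{t+1}-v\le\rho^2(V_t-v)$. Hence, by (1),

$$2\|\boldsymbol x(t+1)-\boldsymbol x(t)\|^2\le V_t-v\le\rho^{2(t-T)}V_0 .$$

Taking square roots and summing the geometric series proves the claim. ∎

**Definition 1.** As in [1], a system is *Lyapunov stable* if it has a *Lyapunov function*, meaning a function of the state that never increases along trajectories. A trajectory $\boldsymbol x(t+1)=A_t\boldsymbol x(t)$ *converges to an equilibrium $\boldsymbol x^*$ geometrically fast* if $\|\boldsymbol x(t)-\boldsymbol x^*\|\le C\rho^t$ for some $C$ and $\rho\in(0,1)$, and $A_t\boldsymbol x^*=\boldsymbol x^*$ for all large $t$.

This is the notion of equilibrium that the proof in [1] delivers (see Remark 2). Here, as there, $C$ may depend on the trajectory.

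## III. Hegselmann–Krause Opinion Dynamics

### A. Restricted Edge-Heterogeneous HK Dynamics

Let $\mathcal G=([n],\mathcal E)$ be a simple undirected graph with a bound $\epsilon_{ij}=\epsilon_{ji}>0$ on each edge. The active edges and the neighborhoods at time $t$ are

$$\mathcal E_t=\{\{i,j\}\in\mathcal E:\|x_i(t)-x_j(t)\|\le\epsilon_{ij}\},\qquad N_i(t)=\{i\}\cup\{j:\{i,j\}\in\mathcal E_t\}.$$

The update $\boldsymbol x(t+1)=A_t\boldsymbol x(t)$ is

$$x_i(t+1)=\frac1{|N_i(t)|}\sum_{j\in N_i(t)}x_j(t). \tag{3}$$

Up to an additive constant, the Lyapunov function of [1] is

$$V(\boldsymbol y)=\sum_{\{i,j\}\in\mathcal E}\min\{\|y_i-y_j\|^2,\ \epsilon_{ij}^2\}.$$

**Theorem 2.** *Consider (3) with any undirected graph, positive symmetric bounds, dimension $d\ge1$ and initial profile. Then $V_t=V(\boldsymbol x(t))$ satisfies (1), so the model is Lyapunov stable. The trajectory converges to an equilibrium $\boldsymbol x^*$ geometrically fast, with $\rho$ depending only on $n$. For all large $t$, the set $\mathcal E_t$ consists exactly of the edges of $\mathcal G$ with $x_i^*=x_j^*$.*

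*Proof.* Fix $t$, and write $\boldsymbol x=\boldsymbol x(t)$ and $\boldsymbol u=\boldsymbol x(t+1)-\boldsymbol x(t)$. Let $D=\mathrm{diag}(|N_i(t)|)$, and let $\mathcal L$ be the Laplacian of $([n],\mathcal E_t)$, so that

$$(\mathcal L\boldsymbol y)_i=\sum_{j\in N_i(t)}(y_i-y_j),\qquad \langle\boldsymbol y,\mathcal L\boldsymbol y\rangle=\sum_{\{i,j\}\in\mathcal E_t}\|y_i-y_j\|^2 .$$

Put $c_t=\sum_{\{i,j\}\in\mathcal E\setminus\mathcal E_t}\epsilon_{ij}^2$, which takes finitely many values. By (3) and the definition of $V$,

$$\mathcal L\boldsymbol x=-D\boldsymbol u,\qquad V(\boldsymbol y)\le c_t+\langle\boldsymbol y,\mathcal L\boldsymbol y\rangle\ \text{ with equality at }\boldsymbol y=\boldsymbol x. \tag{4}$$

Agent $i$ lies on $|N_i(t)|-1$ active edges. Summing $\|u_i-u_j\|^2\le2\|u_i\|^2+2\|u_j\|^2$ over $\mathcal E_t$ therefore gives $\langle\boldsymbol u,\mathcal L\boldsymbol u\rangle\le2\langle\boldsymbol u,D\boldsymbol u\rangle-2\|\boldsymbol u\|^2$. Taking $\boldsymbol y=\boldsymbol x+\boldsymbol u$ in (4), we obtain (1):

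$$V_{t+1}\le V_t-2\langle\boldsymbol u,D\boldsymbol u\rangle+\langle\boldsymbol u,\mathcal L\boldsymbol u\rangle\le V_t-2\|\boldsymbol u\|^2. \tag{5}$$

Let $\sigma\in(0,1]$ be a lower bound for the nonzero eigenvalues of the finitely many Laplacians on $[n]$. Every eigenvalue $\theta$ of $\mathcal L$ satisfies $0\le\theta\le\theta^2/\sigma$. With (4) and (5), this gives (2):

$$0\le V_t-c_t=\langle\boldsymbol x,\mathcal L\boldsymbol x\rangle\le\frac{\|\mathcal L\boldsymbol x\|^2}{\sigma}\le\frac{n^2\|\boldsymbol u\|^2}{\sigma}\le\frac{n^2}{2\sigma}(V_t-V_{t+1}). \tag{6}$$

Proposition 1, with $K=n^2/(2\sigma)$, gives geometric convergence to some $\boldsymbol x^*$.

It remains to identify the limit. By (6), the total squared length of the active edges tends to zero. Thus an edge with $x_i^*\ne x_j^*$ is eventually inactive. An edge with $x_i^*=x_j^*$ is eventually active, since $\epsilon_{ij}>0$. This is the last assertion, and it implies $A_t\boldsymbol x^*=\boldsymbol x^*$ for all large $t$. ∎

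**Remark 1.** The ratio can be made explicit. The least nonzero Laplacian eigenvalue of a connected graph with $m\ge2$ nodes and diameter $h$ is at least $4/(mh)$ [13]. One may therefore take $\sigma=4/n^2$ and $\rho=\sqrt{1-8/n^4}$.

**Remark 2.** If no edge has limiting length exactly $\epsilon_{ij}$, then $\boldsymbol x^*$ is also a fixed point of the state-dependent rule (3). This proviso is needed even for equal bounds. On the path $1-2-3-4$ with unit bounds, $\boldsymbol x(t)=(2^{-t},0,-2^{-t},1)$ is a trajectory. The edge $\{3,4\}$ is never active, but it would be active if the system were restarted at the limit $(0,0,0,1)$. So the word "equilibrium" in [1, Theorem 2] cannot be read as a fixed point of (3). This is the boundary case of an example from [8], discussed in [9, Section 5].

### B. Asymmetric HK Dynamics with Stubborn Agents

Now let the agents in a set $S\subseteq[n]$ keep their initial opinions, while the others follow (3) with the same definition of $N_i(t)$. The rows of $A_t$ indexed by $S$ become rows of the identity. The complete graph with unit bounds gives the 0-1 HK model, whose Lyapunov stability is [1, Theorem 3].

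Chazelle and Wang proved that the 0-1 model always converges [3, Theorem 1.2]. They showed that its network becomes constant, which yields a geometric rate, for all initial profiles when $d=1$ and for almost all when $d>1$. Proposition 1 does not need a constant network, so it gives the rate with no exceptional set.

**Theorem 3.** *In the setting of Theorem 2, let any set $S$ of agents be stubborn. Then $V_t=V(\boldsymbol x(t))$ satisfies (1), and every trajectory converges to an equilibrium geometrically fast, with $\rho$ depending only on $n$.*

*Proof.* We may assume $S\ne[n]$. Treat the stubborn opinions as constants, and delete the indices in $S$ from $\boldsymbol x$, $\boldsymbol u$, $\boldsymbol y$, $\mathcal L$ and $D$. The function

$$f_t(\boldsymbol y)=\sum_{\{i,j\}\in\mathcal E_t}\|y_i-y_j\|^2+\sum_{\{i,j\}\in\mathcal E\setminus\mathcal E_t}\epsilon_{ij}^2$$

is at least $V(\boldsymbol y)$, with equality at $\boldsymbol x$. It is a nonnegative quadratic polynomial, so it attains its minimum at some $\boldsymbol p$. Redefine $c_t$ to be this minimum. It is determined by $\mathcal E_t$, so it still takes finitely many values. We have

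$$f_t(\boldsymbol y)=c_t+\langle\boldsymbol y-\boldsymbol p,\mathcal L(\boldsymbol y-\boldsymbol p)\rangle,\qquad \mathcal L(\boldsymbol x-\boldsymbol p)=\tfrac12\nabla f_t(\boldsymbol x)=-D\boldsymbol u,$$

where the last equality is (3). These relations replace (4).

The bound on $\langle\boldsymbol u,\mathcal L\boldsymbol u\rangle$ remains true, as one sees by extending $\boldsymbol u$ by zero on $S$. Choose $\sigma\in(0,1]$ below the nonzero eigenvalues of all principal submatrices of Laplacians on $[n]$. These matrices are positive semidefinite and finite in number. Then (5) and (6) hold with $\boldsymbol x-\boldsymbol p$ in place of $\boldsymbol x$, and Proposition 1 applies.

Returning to full profiles, for large $t$ the matrix $A_t$ equals some $A$ that is used infinitely often. Passing to the limit in $\boldsymbol x(s+1)=A\boldsymbol x(s)$ along those times gives $A\boldsymbol x^*=\boldsymbol x^*$. ∎

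## IV. Nearest Neighbor Opinion Dynamics

The other long argument in [1] concerns the asynchronous nearest neighbor dynamics. At each time one selected agent $\ell$ moves to $\mu_\ell x_\ell+(1-\mu_\ell)x_r$. Here $\mu_\ell\in(0,1)$, and $r\ne\ell$ is an agent nearest to $\ell$, with ties broken arbitrarily. Put $\delta_i(\boldsymbol y)=\min_{j\ne i}\|y_i-y_j\|$. In this model an equilibrium is a profile with all $\delta_i=0$. For $\epsilon>0$, let $t_\epsilon$ be the first time at which all $\delta_i\le\epsilon$.

We keep the scalar potential of [1] but write it as a minimum over orderings. As in (4), this lets us evaluate the next profile with the current minimizer, which removes the comparisons of order statistics.

**Theorem 4** ([1, Theorem 4]). *Under any selection rule, these dynamics are Lyapunov stable and converge. The limit is an equilibrium if each agent is selected infinitely often. Under independent uniform selection,*

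$$\mathbb E[t_\epsilon]\le\frac{n2^n\Delta}{(1-\mu_{\max})\epsilon},$$

*where $\Delta=\max_{i,j}\|x_i(0)-x_j(0)\|$ and $\mu_{\max}=\max_i\mu_i$.*

The condition on selection is implicit in [1]. It is needed because a distant agent that is never selected stays isolated.

*Proof.* Define

$$U(\boldsymbol y)=\min_\pi\sum_{k=1}^n2^{n-k}\delta_{\pi(k)}(\boldsymbol y),$$

where $\pi$ ranges over permutations of $[n]$. By the rearrangement inequality, any ordering by nondecreasing $\delta_i$ attains the minimum.

Suppose $\ell$ moves at time $t$, through the distance $s_t=(1-\mu_\ell)\delta_\ell(\boldsymbol x(t))$. Choose such an ordering for $\boldsymbol x(t)$ in which $\ell=\pi(m)$ comes first among its ties. An earlier agent $i$ has $\delta_i<\delta_\ell\le\|x_i-x_\ell\|$. Its nearest neighbor is therefore not $\ell$, and $\delta_i$ does not increase. The distance $\delta_\ell$ falls by at least $s_t$, and each later one rises by at most $s_t$. Using the same ordering at time $t+1$,

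$$U(\boldsymbol x(t))-U(\boldsymbol x(t+1))\ge s_t\Big(2^{n-m}-\sum_{k>m}2^{n-k}\Big)=s_t .$$

Thus $U$ is a Lyapunov function and $\sum_ts_t\le U(\boldsymbol x(0))\le2^n\Delta$, so the trajectory has a limit $\boldsymbol x^*$. Since $s_t\to0$, every agent $\ell$ selected infinitely often has $\delta_\ell(\boldsymbol x^*)=0$.

While $t<t_\epsilon$, some agent has $\delta_i>\epsilon$, and uniform selection picks it with conditional probability $1/n$. Hence $\mathbb E[s_t]\ge\frac{(1-\mu_{\max})\epsilon}{n}\,\mathbb P(t_\epsilon>t)$. Summing over $t\ge0$ proves the bound. ∎

## V. Conclusions and Further Discussions

We proved the restricted HK theorem of [1] by following one number, the level $c_t$, in place of the network. Once the level is constant, the energy above it contracts at every step. Without stubborn agents, the eventual constancy of the network then follows at once. The synchronous nearest neighbor and game-theoretic results of [1] were not considered. We close with two comments on scope.

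1) Theorem 3 does not decide whether the network of the 0-1 model becomes constant for every initial profile when $d>1$, a question raised in [3]. It shows that geometric convergence holds either way.

2) The assumptions on the bounds and on the norm cannot simply be dropped. With arbitrary agent-dependent bounds, even scalar HK dynamics can fail to converge [14]. With stubborn agents and an $\ell_q$ norm, $q\ne2$, nonconstant periodic trajectories exist in every dimension $d\ge3$ [15].
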